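# An Exponential Lower Bound for Constraint Generation with Oblique Projections and Fixed Memory in Linear Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for linear inequalities work on the violated constraints and are accelerated by retaining earlier information. We study a strong form of this idea. Each iterate is the exact projection of the starting point onto a working set of constraints. The working set retains the tight constraints and receives any selection of violated ones that includes a most violated one. A constraint is discarded at the latest after being slack at $\ell$ consecutive iterates. We construct systems of $m$ inequalities in $m$ unknowns, of polynomial encoding length, on which every such method takes $2^{\Omega(m/\ell)}$ iterations, even if it adds all violated constraints. This holds for every diagonal metric of condition number at most $2^m$, and also for a linear programming objective. For the method that adds all violated constraints and uses its whole memory, the exponent is optimal up to a factor $O(\log(\ell+1))$. If the memory of each constraint instead doubles whenever it is violated, $O(n\log n)$ iterations suffice in $n$ unknowns. The construction also gives exponential instances for the Goldfarb–Idnani, Lawson–Hanson and Wolfe algorithms under the most violated constraint rule. All results assume exact arithmetic.

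**Keywords:** oblique projections, constraint generation, active-set methods, exponential lower bounds

Large systems $Ax\le b$ are often solved by projecting onto simpler sets that contain the solution set. García-Palomares and González-Castaño (1998) form these sets from blocks of the constraints violated at the current point. Echebest et al. (2005) observe that such methods zigzag, because constraints satisfied at one iterate are violated at the next. They respond by keeping the new iterate on the correct side of the last separating hyperplane, and they use a diagonal metric reflecting the sparsity of $A$. They prove that this improves a single step, and they report large savings in practice.

This raises the question of how much a method must remember for zigzagging to stop mattering. We examine it under favourable conditions. Projections are exact, all violated constraints may be treated as one block, and the method retains the tight constraints themselves, together with those met in the last $\ell$ iterations. The point projected is the starting point, which makes the method finite.

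The resulting scheme is constraint generation with deletion of slack constraints (Topkis, 1970). It appears as chunking for support vector machines (Boser et al., 1992), in dual form as sifting (Bixby et al., 1992), and as the ageing of cuts in integer programming solvers (Achterberg, 2007). If nothing is deleted and all violated constraints are added, it ends within $n$ iterations, by the argument of Clarkson (1995).

We show that no fixed memory preserves a polynomial bound. Put $L=\ell+1$, and consider the method that adds all violated constraints and deletes a constraint after $\ell$ consecutive slack iterates. Its largest number of iterations on consistent systems of $m$ inequalities, with $n$ unrestricted, lies between

$$2L\left(2^{\lfloor m/2L\rfloor}-1\right)\qquad\text{and}\qquad L\,(eL)^{m/L}. \tag{1}$$

The lower bound holds on one system simultaneously for all selection rules that include a most violated constraint.

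The closest earlier result is that of De Loera et al. (2020). They proved that the algorithm of Wolfe (1976) is exponential under the minimum-norm insertion rule, which adds one point at a time and differs from Wolfe's own rule. Bach et al. (2025) give a bound, valid for all pivot rules, for the primal active-set method on a maximization problem. Schmelzer and Stoll (2026) discuss cycling of block exchanges in dual active-set methods. We know of no earlier superpolynomial bound for exact reoptimization over all violated constraints of a linear or convex quadratic program.

Our recursion doubles a path, as in Klee and Minty (1972). The idea of distracting a rule that makes many changes at once comes from Schurr and Szabó (2005) for abstract cubes, and from Fearnley (2010) and Friedmann (2011) for policy and strategy iteration. Friedmann also treats a globally optimizing rule for parity games. The new ingredient is a group of linear inequalities that are violated in rotation, so that each is forgotten just before it is needed.

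In Section 1 we construct the slow systems, prove (1), and analyse a method with increasing memory. In Section 2 the construction is applied to classical active-set algorithms. The last section contains the conclusions.

## 1. Algorithms and convergence properties

Consider the non-empty set

$$C=\{x\in\mathbb R^n:\ r_i(x)\ge0,\ i=1,\dots,m\},\qquad r_i(x)=b_i-a_i^Tx,\quad a_i\neq0 .$$

Constraint $i$ is *violated*, *tight* or *slack* at $x$ according as $r_i(x)$ is negative, zero or positive. Let $G=\operatorname{diag}(g_j)$ with $g_j>0$, let $\|x\|_G^2=x^TGx$, and let $d_G$ be the associated distance. The starting point is the origin. For a set $W$ of indices, define the oblique projection

$$x(W)=\operatorname{argmin}\{\|x\|_G:\ r_i(x)\ge0,\ i\in W\}.$$

Fix an integer $\ell\ge1$, and put $L=\ell+1$, $W^0=\emptyset$ and $x^0=0$.

**Algorithm 1.** Constraint generation with memory $\ell$ (*k-th iteration*). Given $W^k$ and $x^k=x(W^k)$.

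- Define $J^k=\{i:r_i(x^k)<0\}$. If $J^k=\emptyset$, stop.
- Choose any set $W^{k+1}$ such that
  - (a) it contains the members of $W^k$ that are tight at $x^k$;
  - (b) it contains a most violated member of $J^k$;
  - (c) each of its members is violated or tight at some $x^t$ with $\max(0,k-\ell+1)\le t\le k$.
- Compute $x^{k+1}=x(W^{k+1})$.

Violation may be measured by $-r_i$, by Euclidean distance or by $G$-distance. Our results hold for each choice.

**Remark 1.** The choice of $W^{k+1}$ may depend on all the data and on the whole history. One may add one violated constraint, any number of the most violated ones, or all of them. Deleting all slack constraints once every $\ell$ iterations also satisfies (c). We call the *full rule* the choice that adds all of $J^k$ and deletes a constraint when it has been slack at $\ell$ consecutive iterates. For $\ell=1$ this is chunking.

The following facts are standard; compare Clarkson (1995) and Gärtner and Welzl (2001).

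**Lemma 1.** Suppose that (a) holds and that $W^{k+1}$ meets $J^k$ at every iteration. Then

(i) $\|x^{k+1}\|_G>\|x^k\|_G$;

(ii) the sets $J^k$ are pairwise distinct;

(iii) there is a set $B$ of at most $n$ indices that meets every non-empty $J^k$.

*Proof.* The point $x^k$ is the unique minimizer subject to the tight members of $W^k$. The point $x^{k+1}\ne x^k$ satisfies those constraints, which gives (i).

Since $W^k$ is disjoint from $J^k$, we have $x^k=x(\{1,\dots,m\}\setminus J^k)$. Thus $J^k$ determines $x^k$, and (ii) follows from (i).

Let $x^*$ be the projection of the origin onto $C$. By the optimality conditions and Carathéodory's theorem, $x^*=x(B)$ for some $B$ with $|B|\le n$. If $x^k$ satisfies the constraints in $B$, then $\|x^k\|_G\ge\|x^*\|_G$. As $x^*$ satisfies $W^k$, uniqueness gives $x^k=x^*$. □

### 1.1. Fixed memory: a slow system

We first replace the norm by a lexicographic order. A *subsystem* $S$ imposes $r_i\ge0$ for some indices and $r_i=0$ for some others. A set of indices is identified with the subsystem of its inequalities.

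If $S$ is consistent, $\operatorname{lex}(S)$ denotes its solution that minimizes $|x_1|$, then $|x_2|$, and so on. It exists and is unique, because at each stage the admissible values of the coordinate form a closed interval. An inequality of $S$ is *essential* if deleting it changes $\operatorname{lex}(S)$. Equivalently, the lexicographic solution of the remaining constraints violates it.

Let $\pi(i)$ be the largest index of a variable occurring in $r_i$. Let $e_0,\dots,e_{L-1}$ be the unit vectors of $\mathbb R^L$.

**Definition 1.** A *clocked system of length $T$*, where $L$ divides $T$, consists of:

- integer data $A,b$, with $A$ square and nonsingular;
- points $z^0=0,z^1,\dots,z^T$ and *leading* indices $j_0,\dots,j_{T-1}$;
- an affine map $c=(c_0,\dots,c_{L-1})$, the *clock*, with $\sum_i c_i\equiv1$.

Writing $Z^k$ for the set of constraints tight at $z^k$, we require the following.

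(P1) $z^k=\operatorname{lex}(Z^k)$. Moreover $Z^0=\emptyset$, and $Z^T$ contains all the constraints.

(P2) For $k<T$, constraint $j_k$ is violated at $z^k$ and $j_k\in Z^{k+1}\subseteq Z^k\cup\{j_k\}$. Every other constraint $i$ violated at $z^k$ has $\pi(i)>\pi(j_k)$.

(P3) If $r_i(z^k)<0$, then $r_i(z^t)>0$ for $\max(0,k-\ell)\le t<k$.

(P4) For $k<T$ and $E\subseteq Z^k\setminus Z^{k+1}$, every member of $Z^{k+1}$ is essential in the subsystem
$$r_i\ge0\ \ (i\in Z^{k+1}),\qquad r_i=0\ \ (i\in E).$$

(P5) $c(z^k)=e_{k\bmod L}$.

(P6) The entries of $A$ and $b$ have absolute value at most $L+4$, and $b_i\ge-L$. The coefficients of the variables in $c$ belong to $\{0,\pm1\}$.

Since $A$ is nonsingular, every subsystem is consistent, whatever the right-hand side. The case $E\neq\emptyset$ of (P4) is used only in Section 2.

Given a clocked system in the variables $x$, we extend it by $2L$ variables and $2L$ constraints. The variables are ordered as

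$$u,\ v,\ x,\ w_1,\dots,w_{L-1},\ y_1,\dots,y_{L-1}.$$

We abbreviate $w_0=0$, $w_L=u$, $p_0=2u$ and $p_i=w_i+y_i$ for $1\le i<L$. The old residuals are replaced by

$$r_i(x)+(L+1)(u-v). \tag{2}$$

The new residuals are

$$R_i=1-(L+1)\,c_{i-1}(x)+(L+1-i)\,w_i-(L+2-i)\,w_{i-1},\qquad 1\le i\le L, \tag{3}$$

$$D_i=4+p_i-3p_{i-1}\quad(1\le i<L),\qquad D_L=3+v-2p_{L-1}. \tag{4}$$

The new clock is

$$c'=c(x)+\sum_{i=1}^{L-1}p_i\,(e_i-e_{i-1})+(u+v)(e_0-e_{L-1}). \tag{5}$$

While the old system runs, its clock makes the $R_i$ violated in rotation, and they never become tight. When it stops, they become tight one after another and force $u=1$. By (2), this makes all the old constraints slack. The $D_i$ then produce a delay of $L$ iterations, during which the old constraints are forgotten. Finally they force $v=1$, and the old system starts again.

Two telescoping sums will be used:

$$\sum_{i=1}^LR_i=u-1,\qquad D_L+2\sum_{i=1}^{L-1}3^{L-1-i}D_i=(v-1)-4\cdot3^{L-1}(u-1). \tag{6}$$

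**Lemma 2.** Consider a subsystem of the extension, formed by a subsystem $S$ of the old constraints and some of the inequalities $R_i\ge0$, $D_i\ge0$. Its lexicographic solution has

(i) $(u,v)=(0,0)$, if some $R_i$ is absent;

(ii) $(u,v)=(1,0)$, if all $R_i$ are present and some $D_i$ is absent;

(iii) $(u,v)=(1,1)$, if all $R_i$ and all $D_i$ are present.

In cases (i) and (iii), its $x$-part is the solution $\operatorname{lex}(S)$ of the old system.

*Proof.* Fix $u,v,x$. Any $L-1$ of the $R_i$ can be given arbitrary values by choosing $w$: solve forwards up to the omitted index and backwards after it. With $w$ fixed, the same is true of any $L-1$ of the $D_i$, by choosing $y$.

Hence any proper subset of either group can be satisfied. By (6), all the $R_i$ can be satisfied exactly when $u\ge1$, and all the $D_i$ exactly when $v-1\ge4\cdot3^{L-1}(u-1)$. These conditions do not involve $x$, and $S$ is consistent for every value of $u-v$. Minimizing $|u|$ and then $|v|$ gives (i)–(iii). When $u=v$, the residuals (2) are the old ones, which proves the last assertion. □

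**Lemma 3.** The extension of a clocked system of length $T$ is a clocked system of length $2T+2L$.

*Proof.* Suppose the linear parts of all residuals vanish at some vector. Then (6) gives $u=v=0$, (2) gives $x=0$, (3) gives $w=0$, and (4) gives $y=0$. So the new matrix is nonsingular. Property (P6) and the identity $\sum_i c_i'\equiv1$ are read off from (2)–(5).

Let $\mathbf 1_t\in\mathbb R^{L-1}$ have its first $t$ entries equal to one and the others zero, and put $\mathbf 1=\mathbf 1_{L-1}$. Let $w(x)$ solve $R_1=\dots=R_{L-1}=0$. The new points are listed below.

| Stage | Time | $u,v$ | $x$ | $w$ | $y$ | Tight constraints | Leading constraint |
|---|---|---|---|---|---|---|---|
| I, $0\le t\le T$ | $t$ | $0,0$ | $z^t$ | $0$ | $0$ | $Z^t$ | $j_t$, or $R_1$ if $t=T$ |
| II, $1\le t<L$ | $T+t$ | $0,0$ | $z^T$ | $\mathbf 1_t$ | $0$ | $Z^T$, $R_1,\dots,R_t$ | $R_{t+1}$ |
| III, $0\le t<L$ | $T+L+t$ | $1,0$ | $0$ | $\mathbf 1$ | $\mathbf 1_t$ | all $R_i$; $D_1,\dots,D_t$ | $D_{t+1}$ |
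| IV, $0\le t\le T$ | $T+2L+t$ | $1,1$ | $z^t$ | $w(z^t)$ | $2\cdot\mathbf 1-w$ | $Z^t$, all $R_i$, all $D_i$ | $j_t$, if $t<T$ |

Since $c(0)=c(z^T)=e_0$, substitution gives the following residuals.

- *Stage I.* The old residuals are $r_i(z^t)$. We have $R_i=-L$ if $t\equiv i-1\pmod L$, and $R_i=1$ otherwise. All $D_i$ are positive.
- *Stage II.* The old residuals vanish. We have $R_i=0$ for $i\le t$, $R_{t+1}=t-L<0$, and $R_i=1$ for $i>t+1$. All $D_i$ are positive, because every $p_i$ is $0$ or $1$.
- *Stage III.* The old residuals are $b_i+L+1>0$, and all $R_i$ vanish. We have $D_i=0$ for $i\le t$, $D_{t+1}=-1$, and $D_i>0$ for $i>t+1$.
- *Stage IV.* The old residuals are $r_i(z^t)$, and all $R_i$ and $D_i$ vanish.

This confirms the column of tight constraints.

*Property (P1).* In stages I and IV, Lemma 2 gives the stated $u,v,x$. In stage I the remaining variables are unconstrained, so they are zero. In stage IV both sums in (6) vanish. All new residuals must therefore vanish, which determines $w$ and $y$.

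In stage II, Lemma 2 gives $u=v=0$ and $x=z^T$. The constraints $R_1,\dots,R_t$ then yield $w_1=1,\dots,w_t=1$ in turn, and the other variables are zero.

In stage III, Lemma 2 gives $(u,v)=(1,0)$. No old constraint is present, so $x=0$. By (6) all $R_i$ vanish, so $w=\mathbf 1$. Then $D_1,\dots,D_t$ yield $y=\mathbf 1_t$.

*Property (P2).* The inclusions follow from the table, using $Z^0=\emptyset$ on entering stage IV. From time $T$ to the end of stage III, only the leading constraint is violated. In stage IV only old constraints are violated, and their order under $\pi$ is unchanged. In stage I one $R_i$ is violated as well. It contains one of $w_1,\dots,w_{L-1}$, so its value of $\pi$ exceeds that of every old constraint.

*Property (P3).* Up to time $T+i-1$, the residual $R_i$ is negative at the times congruent to $i-1$ modulo $L$ and positive at all other times. Afterwards it is zero. Each $D_i$ is negative only once and is positive at all earlier times. The old constraints are violated only in stages I and IV. There (P3) is inherited, because stage IV is preceded by $L>\ell$ points at which all of them are slack.

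*Property (P4).* In every step, $E$ consists of old constraints. For steps within stage I, the property is inherited by Lemma 2.

For a step ending in stage II, $E$ is empty. The old constraints are essential by Lemma 2 and the old (P4). Deleting $R_i$ with $i\le t$ gives $w_i=0$, so $R_i$ is essential.

For a step ending in stage III or IV, deleting any $R_i$ changes $u$, by Lemma 2. In stage III, $D_i$ with $i\le t$ is present only in steps with $E=\emptyset$, and deleting it gives $y_i=0$. In stage IV, deleting any $D_i$ changes $v$, and the old members of the tight set are essential by Lemma 2 and the old (P4).

*Property (P5).* The $L$ vectors $e_1-e_0,\dots,e_{L-1}-e_{L-2},e_0-e_{L-1}$ sum to zero. Therefore (5) gives $c'=c(z^t)$ in stages I and IV, and $c'=e_t$ in stages II and III. These are the required values, since $L$ divides $T$. □

Start from the system with no variables and no constraints, for which $T=0$ and $c\equiv e_0$. After $d\ge1$ extensions we have a clocked system with

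$$m=n=2Ld,\qquad T=2L(2^d-1). \tag{7}$$

We fix this system and return from the lexicographic order to norms. Put $\Delta=(2n^2)^n$. By (P6), $\Delta$ bounds the absolute values of all minors of $(A\ b)$. It also bounds $\|a_i\|_1$, $n$ and $2^n$. The next proof uses the decomposition argument of Cook et al. (1986).

**Lemma 4.** Let $0<\omega_{j+1}\le\Delta^{-8}\omega_j$ for all $j<n$. Let $f(x)$ be either $\sum_j\omega_jx_j^2$ or $\sum_j\omega_j|x_j|$. For a subsystem $S$, put $z=\operatorname{lex}(S)$. Then

(i) $\|z\|_\infty\le\Delta$, and for every $i$ either $r_i(z)=0$ or $\Delta^{-1}\le|r_i(z)|\le2\Delta^2$;

(ii) $f$ has a unique minimizer $x$ on $S$, and it satisfies $\|x-z\|_\infty\le2\Delta^{-3}$ and $|r_i(x)-r_i(z)|\le1/(2\Delta)$ for all $i$;

(iii) for each essential inequality of $S$, the minimizer of $f$ without that inequality violates it, and the inequality is tight at $x$.

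*Proof.* The point $z$ is the only solution of the equations $r_i=0$ ($i\in S$) and $x_j=0$ that it satisfies. Otherwise these equations would have a common direction $h\ne0$. If $h_j$ is its first nonzero entry, then $z_j\neq0$, and a small step along $h$ or $-h$ would reduce $|z_j|$. Cramer's rule now gives (i).

To prove (ii), let $x$ be any minimizer. Consider the cone of vectors $h$ such that each of the numbers $h_j$ and $a_i^Th$ is zero or has the sign of the corresponding number for $x-z$. This cone is pointed, and its extreme rays have integer generators with entries bounded by $\Delta$. Hence $x-z$ is a sum of at most $n$ terms $\gamma h$, with $\gamma>0$ and $h$ such a generator.

Fix one term. For $0\le s\le\gamma$, every residual at $z+sh$ or at $x-sh$ lies between its values at $z$ and at $x$. So both points satisfy $S$. Let $h_j$ be the first nonzero entry of $h$. Lexicographic optimality gives $z_jh_j\ge0$, and hence

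$$x_jh_j\ge(x_j-z_j)h_j\ge\gamma h_j^2\ge\gamma .$$

For $f=\sum_j\omega_j|x_j|$, the derivative at $x$ along $-h$ is then at most $-\omega_j+n\Delta^{-7}\omega_j<0$. This is impossible, so there are no terms and $x=z$.

For the quadratic $f$, the minimizer is unique, and optimality gives

$$0\ge\sum_i\omega_ix_ih_i\ge\omega_j\left(\gamma-n\Delta^{-7}\|x\|_\infty\right).$$

Thus $\gamma\le\Delta^{-6}\|x\|_\infty$ for every term, and $\|x-z\|_\infty\le\Delta^{-4}\|x\|_\infty$. It follows that $\|x\|_\infty\le2\Delta$ and $\|x-z\|_\infty\le2\Delta^{-3}$. The residuals differ by at most $2\Delta^{-2}\le1/(2\Delta)$.

For (iii), delete the essential inequality and apply (i) and (ii) to the rest. The resulting minimizer violates the deleted inequality. If that inequality were slack at $x$, convexity would make $x$ equal to this minimizer, a contradiction. □

#### 1.1.1. Number of iterations

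Put $\eta=\Delta^{-9}$, and rescale the unknowns and the residuals:

$$\hat x_j=\eta^jx_j,\qquad \hat r_i(\hat x)=\hat b_i-\hat a_i^T\hat x=\eta^{\pi(i)}r_i(x). \tag{8}$$

The entries of the new matrix are $\hat a_{ij}=\eta^{\pi(i)-j}a_{ij}$, so $1\le\|\hat a_i\|\le\Delta$. Each number in (8) has $O(n^2\log n)$ bits.

**Theorem 1.** Let $\ell,d\ge1$, $L=\ell+1$ and $n=2Ld$. Let $G$ be any positive diagonal matrix with $\max_j g_j\le2^n\min_j g_j$. On the system (8) of $n$ inequalities in $n$ unknowns, with solution set $C$:

(i) every realization of Algorithm 1 generates the same iterates and takes exactly $T=2L(2^d-1)$ iterations;

(ii) for $k<T/2$, the $k$-th iterate is at $G$-distance at least $\frac12 d_G(0,C)$ from $C$;

(iii) assertion (i) also holds when $\|\hat x\|_G$ is replaced by $\sum_jg_j|\hat x_j|$, so that every subproblem is a linear program.

*Proof.* We work in the variables $x$. The objective has the form in Lemma 4, with $\omega_j=g_j\eta^{2j}$ in (i) and $\omega_j=g_j\eta^j$ in (iii). In both cases $\omega_{j+1}/\omega_j\le2^n\eta\le\Delta^{-8}$.

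Let $\xi^k$ be its minimizer subject to $Z^k$. By (P1), (P4) with $E=\emptyset$, and Lemma 4,

$$\operatorname{sign}r_i(\xi^k)=\operatorname{sign}r_i(z^k)\qquad\text{for all } i,k. \tag{9}$$

For $k<T$, the scaled violation of $j_k$ at $\xi^k$ is at least $\eta^{\pi(j_k)}/(2\Delta)$. By (P2), that of any other constraint is at most $3\Delta^2\eta^{\pi(j_k)+1}$. The ratio of the second number to the first is $6\Delta^{-6}$. Passing to Euclidean distances or $G$-distances changes such a ratio by a factor of at most $\Delta^2$. Hence $j_k$ is the unique most violated constraint at $\xi^k$.

We prove by induction that $x^k=\xi^k$ and $Z^k\subseteq W^k$. This is clear for $k=0$. Assume it up to some $k<T$. By (a), (b) and (P2),

$$Z^{k+1}\subseteq Z^k\cup\{j_k\}\subseteq W^{k+1}.$$

By (P3) and (9), a constraint violated at $\xi^{k+1}$ is slack at all the iterates allowed in (c), so it is not in $W^{k+1}$. Thus $\xi^{k+1}$ satisfies $W^{k+1}$ and is optimal for a subset of it. Therefore $x^{k+1}=\xi^{k+1}$.

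The point $\xi^k$ is infeasible for $k<T$ and feasible for $k=T$. This proves (i) and (iii).

For (ii), observe that $x_1$ is the variable $u$ of the last extension. By (6), every feasible point has $x_1\ge1$. The times $k<T/2$ form stages I and II, where $z_1^k=0$. By Lemma 4, the squared distance from the $k$-th iterate to $C$ is therefore at least $\omega_1(1-2\Delta^{-3})^2$. The feasible point $z^T$ has $z_1^T=1$ and $\|z^T\|_\infty\le\Delta$, so $d_G(0,C)^2\le\omega_1(1+n\Delta^{-6})$. These two bounds give (ii). □

**Remark 2.** The admissible metrics include the identity. They also include $G=\operatorname{diag}(1/s_j)$, where $s_j$ counts the nonzero entries of column $j$, as in Censor et al. (2001) and Echebest et al. (2005). By linear programming duality, (iii) applies to column generation with deletion of old nonbasic columns.

Deleting at random does not restore a polynomial bound.

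**Corollary 1.** Suppose that (a) and (b) hold and that constraints enter only when violated. At each iteration, let every slack member of the working set be deleted independently with probability $1/2$. Let $G$ be as in Theorem 1. On the system (8) built with $\ell=3d$, the method takes $2^{\Omega(\sqrt n)}$ iterations with probability tending to one as $d\to\infty$.

*Proof.* Condition (c) can fail only if a constraint survives $\ell$ consecutive draws. The probability that this happens within the first $T$ iterations is at most

$$nT2^{-\ell}\le4d(3d+1)^24^{-d}.$$

Otherwise the proof of Theorem 1 applies, with $n=2d(3d+1)$ and $T\ge2^d$. □

**Theorem 2.** On any consistent system of $m$ inequalities in $n$ unknowns, and for any $G$, the full rule takes fewer than $L(eL)^{m/L}$ iterations. If $\ell\ge n$, it takes at most $n$.

*Proof.* Let $N$ be the number of iterations. Under the full rule, $J^k$ is contained in $W^{k+1},\dots,W^{k+\ell}$. Hence any $L$ consecutive sets $J^k$ are pairwise disjoint, and one of them has at most $m/L$ members. The sets $J^0,\dots,J^{N-1}$ are non-empty, and they are distinct by Lemma 1. Therefore

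$$\left\lfloor \frac NL\right\rfloor+1\le\sum_{0\le i\le m/L}\binom mi\le L^{m/L}\left(1+\frac1L\right)^m\le(eL)^{m/L}.$$

If $\ell\ge n$ and $N>n$, then $J^0,\dots,J^n$ would be disjoint sets that all meet $B$. This contradicts $|B|\le n$. □

Theorems 1 and 2 give (1), after adding constraints that are slack at every iterate when $2L$ does not divide $m$. In particular, a bound polynomial in $m$ requires $\ell=\Omega(m/\log m)$.

### 1.2. Increasing memory

The slow system relies on forgetting a constraint after the same delay, however often it has returned. The following modification removes this weakness. It borrows the doubling idea of Clarkson (1995), applied to lifetimes instead of sampling weights.

**Algorithm 2.** Constraint generation with doubling memory (*k-th iteration*). Given $W^k$ and $x^k=x(W^k)$, with counters $\nu_i$ that are initially zero.

- Define $J^k$ as before. If $J^k=\emptyset$, stop.
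- For each $i\in J^k$, increase $\nu_i$ by one and set $t_i=k$.
- Let $W^{k+1}$ consist of the members of $W^k$ tight at $x^k$, and of all $i$ with $\nu_i\ge1$ and $k-t_i<2^{\nu_i-1}$.
- Compute $x^{k+1}=x(W^{k+1})$.

A constraint violated only once is treated exactly as in chunking.

#### 1.2.1. Convergence

**Theorem 3.** On any consistent system in $n$ unknowns, and for any $m$ and $G$, Algorithm 2 finds the projection of the origin onto $C$ in at most $2n\log_2(2n)$ iterations.

*Proof.* By Lemma 1 the algorithm stops, say after $N\ge1$ iterations. Its last iterate is feasible and optimal for a relaxation, so it is the projection onto $C$.

Some member of $B$ is violated at $\nu\ge N/n$ of the iterates $x^0,\dots,x^{N-1}$. More than $2^{s-1}$ iterations separate its $s$-th violation from the next one. Hence $N\ge2^{\nu-1}$, and

$$N\le n(1+\log_2N).$$

The function $N/(1+\log_2N)$ is strictly increasing for $N\ge2$, and its value at $2n\log_2(2n)$ is at least $n$. The bound follows. □

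## 2. Consequences for active-set algorithms

Classical active-set algorithms do not solve the subproblem of Algorithm 1 exactly, so they need a separate argument. Take $G=I$ and the system (8). For a set $S$ of indices, write the projection of the origin onto $\{\hat r_i=0,\ i\in S\}$ as

$$\bar x(S)=-\sum_{i\in S}\mu_i(S)\,\hat a_i .$$

The multipliers $\mu_i(S)$ are unique, because the rows are linearly independent.

Consider the following scheme, started from $S=\emptyset$. A *major iteration* adds to $S$ a constraint most violated at $\bar x(S)$. It may then repeatedly delete indices with $\mu_i(S)\le0$, recomputing the multipliers after each deletion. It ends with a set for which $\mu(S)\ge0$.

With the most violated constraint rule, the algorithm of Goldfarb and Idnani (1983) has this form. So does that of Lawson and Hanson (1974), applied to

$$\min_{\lambda\ge0}\|\hat A^T\lambda+\hat A^{-1}\hat b\|.$$

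In both algorithms the multipliers move towards $\mu(S)$, and an index is deleted only when its multiplier falls to zero on the way.

**Theorem 4.** Let $\ell,d\ge1$, and let $n$ and $T$ be given by (7).

(i) On the system (8), every method of the above form takes exactly $T$ major iterations.

(ii) There are linearly independent points $q_0,\dots,q_n\in\mathbb Q^{n+1}$, of encoding length polynomial in $n$, on which Wolfe's minimum-norm-point algorithm takes exactly $T$ major iterations. Here the algorithm starts at the point of least norm and inserts a point having least inner product with the current iterate.

(iii) For the same points, consider the hard-margin problem $\min\{\|\zeta\|:q_i^T\zeta\ge1,\ i=0,\dots,n\}$. Started from the working set $\{0\}$, with violation measured by the residual, Algorithm 1 takes exactly $T$ iterations.

For $\ell=1$, the number of iterations is $T=4(2^{n/4}-1)$.

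*Proof.* (i) Suppose that a major iteration starts from $Z^k$, with $k<T$. The current point corresponds to $\xi^k$ under (8), so the constraint added is $j_k$.

Let $Z^{k+1}\subseteq S\subseteq Z^k\cup\{j_k\}$, and put $E=S\setminus Z^{k+1}$. Minimize the norm with the constraints in $Z^{k+1}$ as inequalities and those in $E$ as equations. By (P4) and Lemma 4(iii), each inequality is tight at the minimizer, and deleting it changes the minimizer. So the minimizer is $\bar x(S)$, and $\mu_i(S)>0$ for all $i\in Z^{k+1}$. Consequently no member of $Z^{k+1}$ is ever deleted.

The final set $S$ has $\mu(S)\ge0$, so $\bar x(S)$ is the projection onto the inequalities in $S$. By (P3) and (9), $\xi^{k+1}$ satisfies all of $Z^k\cup\{j_k\}$, and it is optimal for $Z^{k+1}\subseteq S$. Hence $\bar x(S)$ corresponds to $\xi^{k+1}$. All members of $S$ are tight there, so $S=Z^{k+1}$ by (9). Induction proves (i).

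(ii) For $0<\tau<1$, define

$$q_0=(\tau,0),\qquad q_i=\big(\tau(1+\hat b_i),\,-\hat a_i\big),\quad i=1,\dots,n .$$

These points are linearly independent, and $q_0$ has least norm because $\|\hat a_i\|\ge1$. For $\zeta=(1/\tau,\hat x)$ we have

$$q_0^T\zeta=1,\qquad q_i^T\zeta=1+\hat r_i(\hat x). \tag{10}$$

For $\hat x=\bar x(S)$, moreover,

$$\zeta=\mu_0q_0+\sum_{i\in S}\mu_i(S)\,q_i,\qquad \mu_0=\tau^{-2}-\sum_{i\in S}\mu_i(S)(1+\hat b_i). \tag{11}$$

Every $\mu(S)$ solves a rational linear system of polynomial encoding length. We can therefore choose a rational $\tau$ of polynomial encoding length such that $\mu_0>0$ for all $S$.

By (10) and (11), the point of least norm in the affine hull of $q_0$ and $\{q_i:i\in S\}$ is $\zeta/\|\zeta\|^2$. Its barycentric coordinates are the multipliers in (11), divided by $\|\zeta\|^2$. Wolfe's minor cycles delete only points whose coordinate is nonpositive, and they end when all coordinates are positive. Thus $q_0$ is never deleted. By (10), his insertion rule selects a most violated constraint of (8), and his algorithm stops exactly when none is violated. It therefore has the form considered in (i).

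(iii) For a working set $W$, the projection $\hat x$ onto the constraints of (8) in $W$ equals $\bar x(S)$, where $S$ consists of the tight members of $W$ and $\mu(S)\ge0$. By (10) and (11), the point $(1/\tau,\hat x)$ satisfies the optimality conditions of the hard-margin problem on $W\cup\{0\}$. Constraint $0$ is tight, and the other residuals are those of (8). The assertion follows from Theorem 1. □

## 3. Conclusions

Retaining recent constraints suppresses zigzags of short period, but zigzags of a slightly longer period can be nested. For methods that project the starting point, keep the tight constraints and add a most violated one, this makes every fixed memory exponential in the worst case. Exact projections, blocks containing all violated constraints, and diagonal scaling by sparsity do not prevent it. For the full rule, (1) determines the exponent up to a factor $O(\log L)$. Letting the memory of a constraint double each time it returns reduces the number of iterations to $O(n\log n)$.

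The slow systems are very ill conditioned, so they do not conflict with convergence rates that depend on a condition number, or with good behaviour in practice. The theorems do not cover the algorithms ACEOP and ACIOP of Echebest et al. (2005) themselves, which move from the current point and retain an aggregated hyperplane. We have not removed the logarithmic gap in (1), nor determined the worst case when $m$ is much larger than $n$ and $\ell<n$.
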